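# Heterogeneity analysis with latent Gaussian graphical models: a bounded number of levels identifies the networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurements used to find disease subgroups are often counts, ordinal scores, or zero-inflated intensities. We study mixtures of at most $K$ latent Gaussian graphical models in which each subgroup has its own unknown marginal distributions. We prove that the set of networks is identified once every margin has more than $T_K$ possible values, where $T_K$ depends only on $K$. This holds at every parameter value and in every dimension $p\ge2$.

We then construct an estimator that needs no initialization. Suppose that $K$ is fixed, the networks are separated in maximum norm, the precision matrices have bounded $\ell_1$ norm, and the subgroups have non-negligible proportions and share sufficiently many non-negligible levels. Then $O(\log p)$ observations determine the number of subgroups. If every two subgroups also differ in their latent conditional odds ratios at a vertex of bounded degree, the networks are estimated at the optimal entrywise rate $\sqrt{\log p/n}$. Without this last condition, the error can be at least of order $n^{-1/3}$. We show that $T_K\ge K$, but do not obtain an explicit upper bound.

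**KEYWORDS** count data, Gaussian copula, identifiability, number of subgroups, o-minimality, ordinal data

## 1 | INTRODUCTION

Patients or cells with a common diagnosis may fall into subgroups whose variables are connected in different ways. Ren et al. (2021) model this by a mixture of Gaussian graphical models (GGMs). Building on Hao et al. (2018), they use a fusion penalty to select the number of subgroups and establish consistency for a local maximizer. They leave two directions open: global guarantees and nonnormal data.

Nonnormality matters for their main application, because single-cell expression is recorded as counts. A Gaussian mixture can spend extra components on skewness or excess zeros, so its order need not count networks. The natural remedy is to give every subgroup a latent GGM and unrestricted margins. However, within-subgroup ranks are unavailable without labels, and discrete data reveal the distribution only on a grid. It is then unclear whether a change in the unknown margins can imitate a change of network.

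For a homogeneous population, unknown margins are handled by Xue and Zou (2012) and Liu et al. (2012), and binary variables by Fan et al. (2017). For mixtures, Hall and Zhou (2003) and Allman et al. (2009) allow free margins under within-subgroup independence. Everitt (1988) and Ranalli and Rocci (2016) discretize a Gaussian mixture at common thresholds. Zhang et al. (2026) study high-dimensional clustering under unknown monotone transformations of the coordinates. Liu (2026) proves linear independence of several copula families, which identifies mixtures evaluated at common margins. Mazo and Averyanov (2019) tie subgroup margins together by location and scale, and Levine and Mazo (2024) give an algorithm without that restriction. We know of no published result giving identifiability at every parameter value, or optimal rates, for discrete data with unrestricted subgroup-specific margins.

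Several ideas come from more distant work. Belkin and Sinha (2010) use Noetherian and semialgebraic arguments to learn parametric mixtures from finitely many moments. They and Hardt and Price (2015) assemble high-dimensional estimates from small sets of coordinates. Choosing the least complex model in a confidence region goes back to Donoho (1988). Our Lemma 1 rests on a uniform version of the Noetherian property of definable analytic zero sets (van den Dries and Miller, 1996). Lemma 2 is an elementary relative of the independence theorems for exponentials in Ax (1971).

The main difficulty is that each additional level introduces new unknown thresholds, so the parameter space grows with the data. We show that an identity between mixtures on a sufficiently large finite grid must extend to a product of analytic arcs. There it can be differentiated, and Gaussian dependence is rigid. The same argument, applied to the linearized identity, yields the optimal rate.

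## 2 | METHODS

We observe $n$ independent $p$-vectors with distribution function

$$
H(x)=\sum_{k=1}^{K_0}\pi_k\,\Phi_{R_k}\{u_{k1}(x_1),\dots,u_{kp}(x_p)\},
\qquad u_{kj}=\Phi^{-1}\circ F_{kj}. \tag{1}
$$

Here $\pi_k>0$, $R_k$ is a positive definite correlation matrix, and $\Phi_R$ is the $N(0,R)$ distribution function, with density $\phi_R$. The $F_{kj}$ are arbitrary distribution functions. Everything is unknown except an upper bound $K\ge\max(K_0,2)$.

We call $R_k$ the *network* of subgroup $k$. Its edges are the nonzero off-diagonal entries of $\Theta_k=R_k^{-1}=(\theta_{kij})$. We write $R_{k,S}$ for a principal submatrix, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\Theta\|_1$ for the largest absolute column sum.

A *grid* $G$ consists of a finite set $G_j$ of cut points for each variable. Put $\bar G=\prod_j(G_j\cup\{\infty\})$. The grid *resolves* subgroup $k$ if every $u_{kj}$ is finite and strictly increasing on $G_j$. Equivalently, each of the $|G_j|+1$ levels of each variable has positive probability in that subgroup.

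### 2.1 | Minimal-order estimation

Fix a grid with $L$ cut points per variable, constants $d$ and $M$, and $\alpha\in(0,1)$. The grid may come from an independent pilot sample. Set

$$
m=(d+1)K(K-1),\qquad q_0=2m+2,\qquad
\tau=\sqrt{\frac{q_0\log(pL)+\log(2/\alpha)}{2n}} .
$$

A *candidate* on a set $S$ of variables specifies weights, correlation matrices with eigenvalues at least $1/(2M)$, and marginal distribution function values at the cut points. All of these numbers are multiples of $1/n$. A candidate is *feasible* if its distribution function (1) is within $2\tau$ of the empirical one on $\prod_{j\in S}(G_j\cup\{\infty\})$.

1. Let $\widehat K$ be the smallest order at which every $S$ with $2\le|S|\le q_0$ has a feasible candidate. From now on use only candidates of this order.
2. The separation of a candidate is $\min_{k\ne l}\|\tilde R_k-\tilde R_l\|_{\max}$, or 1 if $\widehat K=1$. Choose $A$ with $2\le |A|\le m$ to maximize the smallest separation of a feasible candidate on $A$. Fix one such candidate, with matrices $R_k^0$. Label every feasible candidate on a superset of $A$ so as to minimize $\max_k\|\tilde R_{k,A}-R^0_k\|_{\max}$.
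3. Define the entries of $\widehat R_k$ by
$$\widehat r_{kij}=\max_{|B|\le m}\ \min\{\tilde r_{kij}:\text{feasible candidates on }A\cup B\cup\{i,j\}\}.$$
Define $\widehat\pi_k$ in the same way, using $A\cup B$.
4. Following Cai et al. (2011), estimate column $j$ of $\Theta_k$ by minimizing $\|\beta\|_1$ subject to $\|\widehat R_k\beta-e_j\|_\infty\le\lambda$. Set entries of absolute value at most $2M\lambda$ to zero. Average the resulting matrix with its transpose to obtain $\widehat\Theta_k$.

#### 2.1.1 | Rationale

With high probability the rounded truth is feasible, so Step 1 does not overestimate $K_0$. Identifiability prevents underestimation. The set $A$ aligns the labels. In Step 3 each $B$ supplies a lower confidence bound, and taking the largest selects an informative set without knowing which one it is.

### 2.2 | Statistical properties

**Theorem 1.** *For every $K$ there is an integer $T_K$ such that the following holds for all $p\ge2$. Let $H$ and $\tilde H$ be mixtures of the form (1), each with at most $K$ subgroups. Suppose they agree on $\bar G$, where every $|G_j|\ge T_K$.*

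1. *(Networks) If $G$ resolves subgroup $k$ of $H$, then $R_k$ is a network of $\tilde H$.*
2. *(Subgroups) Suppose that $G$ resolves all $K_0$ subgroups of $H$, their networks are distinct, and $\tilde H$ has at most $K_0$ subgroups. Then it has exactly $K_0$, and after relabeling $\tilde\pi_k=\pi_k$ and $\tilde R_k=R_k$. For each $j$, the margins $\tilde F_{kj}$ and $F_{kj}$ agree for all $k$ at all but fewer than $T_K$ points of $G_j$.*

Consider mixtures of at most $K$ subgroups whose margins each have more than $T_K$ support points. Applying part 1 in both directions shows that the set of networks is identified in this class. For margins with infinite support, no bound on the number of subgroups is needed.

For estimation, fix $\delta\in(0,1)$. Let $T^*=T^*(K,d)$ be the integer constructed in Supporting Information E.

**Condition 1.** $\pi_k\ge\delta$, $\|\Theta_k\|_1\le M$, and $\|R_k-R_l\|_{\max}\ge\delta$ for $k\ne l$.

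**Condition 2.** Each $G_j$ contains a set $G_j^*$ of $T^*$ points whose levels have probability at least $\delta$ in every subgroup.

For cut points $x_i<y_i$ and $x_j<y_j$, put

$$
\Lambda_{kij}=\theta_{kij}\{u_{ki}(y_i)-u_{ki}(x_i)\}\{u_{kj}(y_j)-u_{kj}(x_j)\}.
$$

Up to sign, this is the conditional log odds ratio of the latent density at the four corners.

**Condition 3.** For every $k\ne l$ there are $i\ne j$ such that $i$ has at most $d$ neighbors in each of the two graphs, and $|\Lambda_{kij}-\Lambda_{lij}|\ge\delta$ for all $x_i<y_i$ in $G_i^*$ and $x_j<y_j$ in $G_j^*$.

**Theorem 2.** *Assume Conditions 1 and 2. There are $C,\tau_0>0$ and $\gamma\in(0,1]$, depending only on $(K,d,L,M,\delta)$, such that for $\tau\le\tau_0$ the following hold, after relabeling, with probability at least $1-\alpha$.*

1. *(Number of subgroups) $\widehat K=K_0$.*
2. *(Rate of convergence) $\max_k\{|\widehat\pi_k-\pi_k|+\|\widehat R_k-R_k\|_{\max}\}\le C\tau^\gamma$.*
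3. *(Sparsistency) Let $\lambda\ge CM\tau^\gamma$, and let $s$ bound the number of nonzero off-diagonal entries of each $\Theta_k$. Then $\|\widehat\Theta_k-\Theta_k\|_F\le4M\lambda\sqrt{s+p}$. There are no false edges, and every edge with $|\theta_{kij}|>4M\lambda$ is recovered.*

*If Condition 3 also holds, one can take $\gamma=1$.*

Under all three conditions, the choices $\alpha=1/p$ and $\lambda=CM\tau$ give the Frobenius rate $\sqrt{(s+p)\log p/n}$. This is the rate that Ren et al. (2021) obtain for a local maximizer with Gaussian data.

**Theorem 3.**

1. *(Levels are needed) For every $K\ge2$ there is a law of two $K$-level variables with the following property. For every sufficiently small vector of $K$ latent correlations, it is a $K$-subgroup mixture with those correlations and with every level positive in every subgroup. Hence $T_K\ge K$.*
2. *(Optimality) Suppose $M\ge2$ and some model satisfies Conditions 1–3. For all large $p$ and $n\ge\log p$, every estimator has network error at least $c\sqrt{\log p/n}$ in maximum norm, with probability at least $1/2$, under some model satisfying these conditions. Here $c>0$ is a constant.*
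3. *(Condition 3 cannot be dropped) Let $K_0=p=2$, with any finite number of levels. There is a model with distinct networks and all levels positive such that, on any neighborhood of it, no estimator of the networks converges uniformly faster than $n^{-1/3}$.*

The proofs are in the Supporting Information.

### 2.3 | Computation

Steps 1–3 examine at most $p^{q_0}$ sets, each with at most $(2n+1)^{K(1+q_0^2+q_0L)}$ candidates of each order. For fixed $K,d,L$, the procedure therefore needs polynomially many normal probabilities of bounded dimension, followed by linear programs. It has no starting value, but its exponents are too large for practical use.

## 3 | EXAMPLES

**Counts.** Take cut points $0,\dots,T^*-1$. Condition 2 holds for some $\delta$ if the margins are Poisson, negative binomial, or zero-inflated versions of these, with parameters in compact subsets of the interior of their ranges. The family need not be known and may vary across genes and subgroups.

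**Different graphs.** Suppose $\theta_{kij}\theta_{lij}\le0$ and $|\theta_{kij}-\theta_{lij}|\ge\delta$, so an edge disappears or changes sign. Increments of $u_{kj}$ dominate those of $F_{kj}$, so Condition 2 gives $|\Lambda_{kij}-\Lambda_{lij}|\ge\delta^3$. Subject to the degree bound, Condition 3 then holds for this pair with $\delta^3$ in place of $\delta$.

**Gaussian subgroups.** If subgroup $k$ is Gaussian with precision matrix $(\omega_{kij})$, then $\Lambda_{kij}=\omega_{kij}(y_i-x_i)(y_j-x_j)$. Condition 3 asks for one differing off-diagonal entry at a vertex of bounded degree. The graphs may coincide.

## 4 | DISCUSSION

Once there are enough levels, the networks in a mixture are determined by the observed distribution, whatever the margins. Under Conditions 1–3, unknown labels, unknown margins and discretization together cost only a constant factor in the entrywise rate.

The estimation result has limitations. It keeps $K$ fixed and requires a fixed entrywise separation, whereas the local theory of Ren et al. (2021) allows growing $K$ and shrinking separation. It does not cover subgroups that differ only in their margins. Finally, $T_K$, $T^*$ and the constants in Theorem 2 are not explicit. Whether $T_K$ grows only linearly in $K$ remains open.

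## SUPPORTING INFORMATION

### A | From finite grids to analytic arcs

"Definable" means definable in the Pfaffian closure of the real field. We use two published facts.

- This structure is o-minimal and contains the semialgebraic sets and $\exp$. A smooth function on a Euclidean space whose first partial derivatives are definable is itself definable (Speissegger, 1999).
- It admits analytic cell decomposition (Lion and Speissegger, 2000). Thus the members of a definable family of sets split into a bounded number of cells, which again form a definable family. Each cell is a point or is analytically diffeomorphic to an open cube.

The analytic function $(R,z)\mapsto\Phi_R(z)$ is definable, by induction on its dimension $q$. Indeed, $\partial\Phi_R/\partial z_j$ is $\phi(z_j)$ times a $(q-1)$-dimensional normal distribution function with semialgebraic arguments. Also $\partial\Phi_R/\partial r_{ij}=\partial^2\Phi_R/\partial z_i\partial z_j$ (Plackett, 1954), and derivatives of definable functions are definable. Parametrize $R$ as the correlation matrix of $BB^\top$, with $B$ unit lower triangular, and apply the first fact.

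An *arc* is an analytic map on an open interval containing $[0,1]$. Its endpoints are its values at 0 and 1.

**Lemma 1.** *Let $\Psi_b(z_1,\dots,z_q)$ be a definable family of analytic functions on a product of Euclidean spaces. There is an integer $N$, independent of $b$, with the following property. If $\Psi_b$ vanishes on $Y_1\times\dots\times Y_q$ and every $|Y_j|\ge N$, then there are arcs $\gamma_j$, each joining two distinct points of $Y_j$, with*
$$\Psi_b\{\gamma_1(t_1),\dots,\gamma_q(t_q)\}\equiv0 .$$

*Proof.* Let $(f_w)$ be a definable family of analytic functions. Let $Z$ be the common zero set of an arbitrary subfamily, which need not be definable. We claim that, for any definable family of sets $X_a$ of dimension at most $r$, each $X_a\cap Z$ is a union of boundedly many cells, uniformly in $a$ and in the subfamily.

We use induction on $r$, starting from empty sets. Split $X_a$ into boundedly many cells. A cell $D$ either lies in $Z$, or some $f_w$ in the subfamily is not identically zero on it. In the second case $D\cap\{f_w=0\}$ has dimension less than $r$, because $D$ is a connected analytic manifold. The sets $D\cap\{f_w=0\}$ with $f_w\not\equiv0$ on $D$ form one definable family. The induction hypothesis applied to that family proves the claim.

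Take $X_a$ to be the whole space. Apply the claim to $\Psi_b$ as a function of $z_j$, with $b$ and the other arguments as parameters. Choose $N$ larger than the resulting bounds for $j=1,\dots,q$.

Suppose $Y_1,\dots,Y_{j-1}$ have already been replaced by arcs so that $\Psi_b$ still vanishes on the product. Let $Z$ be the set of $z_j$ at which $\Psi_b$ vanishes for all choices of the other arguments from their current sets. Then $Z\supset Y_j$, so two points of $Y_j$ lie in one cell of $Z$. The image of a segment in the corresponding cube joins them within $Z$. Replace $Y_j$ by this arc and continue. ∎

### B | Rigidity along arcs

**Lemma 2.** *On an open box in $\mathbb R^q$, let $Q_k$ and $W_k$ be finite sums of products of univariate analytic functions. Call $k$ and $l$ equivalent if $\partial_i\partial_j(W_k-W_l)\equiv0$ for all $i\ne j$. If a finite sum $\sum_kQ_ke^{W_k}$ vanishes identically, so does the sum over each equivalence class.*

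*Proof.* The case $q=1$ is trivial. Write $x$ for coordinate $j$ and $y$ for the rest. It suffices to prove the lemma for the relation "$\partial_x(W_k-W_l)$ does not depend on $y$", and then to refine the classes for $j=1,\dots,q$ in turn. Say that a function has *finite rank* if it is a finite sum $\sum_s a_s(x)b_s(y)$ of analytic terms. By analyticity we may shrink the box freely.

*Step 1: if $W$ and $e^W$ both have finite rank, then $\partial_xW$ does not depend on $y$.*

The span of the functions $\partial_xW(x,\cdot)$ is finite-dimensional and contains all higher $x$-derivatives. Choose a basis $w_s=\partial_xW(x_s,\cdot)$, $s=1,\dots,r$. At $x=x_s$,
$$e^{-W}\partial_x^\nu e^W=w_s^\nu+\text{a polynomial in }w_1,\dots,w_r\text{ of degree less than }\nu .$$
Since $e^W$ has finite rank, these functions, for $\nu\ge0$, are linearly dependent. So some power $w_s^{\nu_s}$ equals a polynomial of smaller total degree.

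By induction on degree, the algebra $\mathbb R[w_1,\dots,w_r]$ is spanned by the monomials whose $s$th exponent is below $\nu_s$ for every $s$. It is therefore finite-dimensional. Each $w_s$ then satisfies a nonzero polynomial equation, and is constant by continuity.

*Step 2.* Within a class, $e^{W_k-W_l}$ has the form $a(x)b(y)$. After merging each class, it remains to show that a vanishing sum with inequivalent exponents and finite-rank coefficients has all coefficients zero. We use induction on the number of terms, one term being trivial.

Suppose $Q_1\not\equiv0$, and divide by $e^{W_1}$ so that $W_1=0$. Write $Q_1=\sum_sa_s(x)b_s(y)$, with the $a_s$ linearly independent and $b_1\not\equiv0$. The ratio of Wronskians
$$f\mapsto \mathrm{Wr}(f,a_2,a_3,\dots)/\mathrm{Wr}(a_1,a_2,a_3,\dots)$$
is a linear differential operator in $x$, with analytic coefficients on a smaller box. Applying it gives
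$$b_1(y)+\sum_{k\ge2}\tilde Q_ke^{W_k}=0,$$
with each $\tilde Q_k$ of finite rank.

Differentiate in $x$. By the induction hypothesis, each $\tilde Q_ke^{W_k}$ is a function $c_k(y)$ of $y$ alone. Some $c_k$ is nonzero, so $e^{-W_k}=\tilde Q_k/c_k$ has finite rank on a smaller box. By Step 1, $k$ is equivalent to 1, a contradiction. ∎

Given real arcs $U_{kj}(t_j)$, write $H_{k,S}(t)=\Phi_{R_{k,S}}\{U_{kj}(t_j):j\in S\}$. We omit $S$ when it is $\{1,\dots,q\}$, and write $-j$ for the complement of $j$. Let $\partial$ be the mixed derivative in all the $t_i$, and $\partial_{-j}$ the one in all except $t_j$. With dots denoting derivatives along arcs,
$$\partial H_k=\phi_{R_k}(U_k)\prod_j\dot U_{kj}.$$
Let $I_k$ be the set of isolated vertices of graph $k$. These latent coordinates are independent of all others.

**Lemma 3.** *Suppose $U_{kj}(0)\le U_{kj}(1)$ for all $k,j$, strictly when $k=1$, and $\sum_kc_k\,\partial H_k\equiv0$. Let $J$ be the set of $k$ with $R_k=R_1$ and $U_{kj}\equiv U_{1j}$ for every $j\notin I_1$. Then $\sum_{k\in J}c_k\,\partial H_k\equiv0$.*

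*In particular, if the $R_k$ are distinct and all the inequalities are strict, the $\partial H_k$ are linearly independent.*

*Proof.* Discard terms with a constant $U_{kj}$, since they vanish. Apply Lemma 2 with $W_k=-U_k^\top\Theta_kU_k/2$. The sum vanishes over the class of $k$ satisfying
$$\theta_{kij}\dot U_{ki}(t_i)\dot U_{kj}(t_j)\equiv\theta_{1ij}\dot U_{1i}(t_i)\dot U_{1j}(t_j)\qquad(i\ne j). \tag{2}$$
These terms have a common graph. Let $V$ be its set of non-isolated vertices, and put $z_j=U_{1j}$ for $j\in V$. If $V$ is empty, the class is $J$ and we are done.

Otherwise, fixing $t_i$ in (2) along an edge gives $U_{kj}=\alpha_{kj}z_j+\beta_{kj}$ for $j\in V$, with $\alpha_{kj}\ne0$. Hence
$$\partial H_k=\pm g_k(z)\prod_{j\in V}\dot z_j\prod_{j\notin V}\phi(U_{kj})\dot U_{kj},$$
where $g_k$ is the Gaussian density under which $(\alpha_{kj}z_j+\beta_{kj})_{j\in V}$ is $N(0,R_{k,V})$.

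Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and by analyticity they are so on any open set. Fixing the $t_j$ with $j\notin V$, we see that the terms with $g_k=g_1$ sum to zero.

For these terms, comparing means and variances gives $U_{kj}=\pm U_{1j}$ on $V$. The endpoint inequalities exclude the minus sign. Comparing correlations then gives $R_k=R_1$. So these are exactly the remaining terms of $J$. ∎

We record one consequence. Suppose the $R_k$ are distinct and the inequalities are strict. For fixed $j$, the matrices $R_{k,-j}$ with $j\in I_k$ are still distinct. Thus
$$\{\partial_{-j}H_{k,-j}:\ k\text{ such that }j\in I_k\}\quad\text{is linearly independent.} \tag{3}$$

### C | Proof of Theorem 1

**Reduction to bounded dimension.** For every two different matrices among the networks of $H$ and $\tilde H$, select an entry where they differ. Retain the variables involved and any one prescribed variable, with at least two variables in total. Networks that agree on these variables agree everywhere. It therefore suffices to prove the theorem in dimensions $2\le q\le4K^2$.

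**Passage to arcs.** The thresholds are monotone. So each $G_j$ splits into at most $4K+1$ runs, on each of which every threshold stays finite, stays $-\infty$, or stays $+\infty$. Keep a longest run, and let $Y_j$ be its set of vectors of finite thresholds from both mixtures.

Let $\Psi$ be the sum, over nonempty $S\subset\{1,\dots,q\}$, of the squared differences between the two $S$-marginal distribution functions. Regard it as a function of the finite thresholds, with weights and networks as parameters. Only finitely many definable families arise. Hence Lemma 1 applies once $T_K$ is large enough in terms of $K$ alone.

Orient the resulting arcs from the smaller cut point to the larger. Then
$$\sum_k\pi_kH_{k,S}\equiv\sum_l\tilde\pi_l\tilde H_{l,S}\qquad\text{for all }S. \tag{4}$$
Applying $\partial$ to the full identity removes every term with an infinite threshold.

**Part 1.** Give the resolved subgroup index 1, apply Lemma 3, and integrate over $[0,1]^q$. Each derivative integrates to the Gaussian probability of a rectangle. This is nonnegative, and positive for index 1. So $J$ contains a term from $\tilde H$, whose network is $R_1$.

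**Part 2.** By part 1 there are exactly $K_0$ subgroups, and we may label them so that $\tilde R_k=R_k$. Lemma 3 gives $\pi_k\partial H_k=\tilde\pi_k\partial\tilde H_k$, and $\tilde U_{kj}=U_{kj}$ for $j\notin I_k$. Separating the remaining variables yields constants $c_{kj}\ne0$ and $b_{kj}$ with
$$\Phi(\tilde U_{kj})=c_{kj}\Phi(U_{kj})+b_{kj}\quad(j\in I_k),\qquad \pi_k=\tilde\pi_k\prod_{j\in I_k}c_{kj}.$$

Apply $\partial_{-j}$ to (4), first for the full set and then for $S=-j$. This gives
$$\sum_{k:\,j\in I_k}\pi_k\frac{b_{kj}}{c_{kj}}\,\partial_{-j}H_{k,-j}=0,\qquad
\sum_{k:\,j\in I_k}\pi_k\Big(\frac1{c_{kj}}-1\Big)\partial_{-j}H_{k,-j}=0 .$$
By (3), $b_{kj}=0$ and $c_{kj}=1$. Thus the weights agree, and all thresholds agree at the endpoints of the arcs.

Finally, suppose the margins disagreed at $T_K$ or more points of $G_j$. Repeating the argument with $G_j$ replaced by those points would produce agreement at two of them, a contradiction. ∎

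### D | A subgrid with an injective Jacobian

Work in a fixed dimension $q\ge2$ under the following hypothesis, which passes to subgrids.

$(*)$ The grid resolves all subgroups, the networks are distinct, and for every $k\ne l$ some pair $i\ne j$ has $\Lambda_{kij}\ne\Lambda_{lij}$ for all choices of cut points.

Let $\mathcal H_G$ map the weights, networks and thresholds on $G$ to the values of (1) on $\bar G$. Write a tangent vector as $(a_k,\ D_k/\pi_k,\ h_{kj}(x)/\pi_k)$, where $D_k$ is symmetric with zero diagonal. It lies in the kernel of the Jacobian exactly when, for every nonempty $S$ and every grid point,
$$E_S:=\sum_k\frac{d}{d\epsilon}\Big|_{\epsilon=0}(1+\epsilon a_k)\,\Phi_{(R_k+\epsilon D_k)_S}\{u_{kj}(x_j)+\epsilon h_{kj}(x_j):j\in S\}=0 .$$
Put $h_j(x)=(h_{kj}(x))_k$.

**Lemma 4.** *There is $N_1=N_1(q,K)$ such that, if $(*)$ holds and every $|G_j|\ge N_1$, each kernel vector has $a=0$ and $D=0$. Moreover, each $h_j$ is nonzero at fewer than $N_1$ points.*

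*Proof.* Apply Lemma 1 to $\sum_SE_S^2$, with $Y_j=\{(u_{kj}(x),h_{kj}(x))_k:x\in G_j\}$ and parameters $(R,a,D)$. We obtain arcs $(U_{kj},h_{kj})$, oriented as before, on which every $E_S$ vanishes.

The identity $\partial E=0$ has the form required by Lemma 2, with $W_k=-U_k^\top\Theta_kU_k/2$. Two different indices cannot be equivalent: integrating the analogue of (2) over $[0,1]^2$ would contradict $(*)$. Hence each summand vanishes separately.

Fix $k$ and drop it from the notation. On a small box where every $\dot U_j\ne0$, put $z_j=U_j$ and $h_j=\eta_j(z_j)$. With $\Delta=\Theta D\Theta$, dividing the summand by $\phi_R(U)\prod_j\dot U_j$ gives
$$a+\tfrac12z^\top\Delta z-\tfrac12\operatorname{tr}(\Theta D)+\sum_j\{\eta_j'(z_j)-\eta_j(z_j)(\Theta z)_j\}=0. \tag{5}$$
Differentiating in $z_i$ and $z_j$, for $i\ne j$, gives $\Delta_{ij}=\theta_{ij}(\eta_i'+\eta_j')$.

If $j$ is isolated, then $\Delta_{ij}=0$ for $i\ne j$, and $\Delta_{jj}=D_{jj}=0$. So (5) forces $\eta_j'-z_j\eta_j$ to be a constant $c_j$. Equivalently, $\phi\eta_j=c_j\Phi+b_j$.

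On the set $V$ of non-isolated vertices, each $\eta_j'$ is constant. Write $\eta(z)=\Gamma z+v$ there, with $\Gamma$ diagonal. The quadratic terms of (5) give $\Delta_V=\Gamma\Theta_V+\Theta_V\Gamma$, that is, $D_V=R_V\Gamma+\Gamma R_V$. Since $D$ has zero diagonal, $\Gamma=0$ and hence $D=0$. The linear terms give $v=0$. The constant term gives $a+\sum_{j\notin V}c_j=0$.

These identities extend along the whole arcs by analyticity. Substituting them gives
$$E_S=\sum_k\Big\{\Big(a_k+\sum_{i\in S\cap I_k}c_{ki}\Big)H_{k,S}+\sum_{i\in S\cap I_k}b_{ki}H_{k,S\setminus i}\Big\},$$
with $H_{k,\emptyset}=1$. Apply $\partial_{-j}$ for the full set and for $S=-j$. By (3), $b_{kj}=0$ and $c_{kj}=0$. Thus $a=0$, and $h$ vanishes on the arcs.

In particular, $h_j$ vanishes at some point of $G_j$. If it were nonzero at $N_1$ points, restricting $G_j$ to those points would give a contradiction. ∎

**Lemma 5.** *If $(*)$ holds and every $|G_j|\ge N_2:=(qN_1+1)N_1$, then $\mathcal H_{G'}$ has an injective Jacobian for some subgrid $G'$.*

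*Proof.* While the kernel is nontrivial, choose a nonzero kernel vector and delete every cut point at which its $h_j$ is nonzero. By Lemma 4, each round deletes at least one point in total and fewer than $N_1$ from each variable.

Suppose that $qN_1$ rounds occur. Every variable still has at least $N_1$ points, and some variable $j$ has lost at least $N_1$. Attach to each deleted point $x$ of variable $j$ the nonzero vector $h_j(x)$ from the round that deleted it. In that round $a=0$ and $D=0$, and $h$ vanished at all surviving points.

Form a grid from the deleted points of variable $j$ and the final surviving points of the other variables. The attached vectors, with all other entries zero, form a kernel vector on this grid. Its $h_j$ is nonzero at $N_1$ or more points, contradicting Lemma 4. So the process stops earlier, with a trivial kernel. ∎

### E | Proof of Theorem 2

Set $T^*=2T_K+\max_{2\le q\le q_0}N_2(q,K)$.

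Fix $2\le q\le q_0$ and a grid with $T^*$ points per variable. Describe a model by its weights, networks and marginal distribution function values on the grid. Define two compact sets of models with $K_0$ subgroups:

- $\mathcal T$ requires weights and level probabilities at least $\delta$, eigenvalues at least $1/M$, and network separation at least $\delta/4$.
- $\mathcal C$ requires only eigenvalues at least $1/(2M)$. It allows zero weights and empty levels.

For a pair in $\mathcal T\times\mathcal C$, let $\mathrm{dist}$ be the largest difference of their distribution functions on $\bar G$. Let $\mathrm{err}$ be $\max_k\{|\pi_k-\tilde\pi_k|+\|R_k-\tilde R_k\|_{\max}\}$, minimized over labelings.

**Lemma 6.** *There are $C$ and $\gamma\in(0,1]$ with $\mathrm{err}\le C\,\mathrm{dist}^\gamma$ on $\mathcal T\times\mathcal C$. If $\mathcal T$ is restricted to models satisfying the inequalities on $\Lambda$ in Condition 3, one can take $\gamma=1$.*

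*Proof.* The restricted set is also compact, and $\mathrm{dist}\le1$. So it suffices to prove the bound near each pair. It is immediate near a pair with $\mathrm{dist}>0$.

At a pair with $\mathrm{dist}=0$, apply Theorem 1. After relabeling and deleting fewer than $T_K$ points per variable, the two models have identical parameters, with finite thresholds. The map $\mathcal H$ for the remaining grid is analytic near this common point.

At least $T_K$ points per variable remain. By Theorem 1, two models in a small closed ball around the common point with equal values of $\mathcal H$ have equal weights and networks. Their labels agree because the networks are separated. We now use the Łojasiewicz inequality: if $f,g$ are analytic near a compact semianalytic set, and $g$ vanishes on that set wherever $f$ does, then $|g|\le C|f|^\gamma$ there for some $C,\gamma>0$ (Bierstone and Milman, 1988, Theorem 6.4). Applied to the squared differences of $\mathcal H$ and of $(\pi,R)$, it gives the first claim.

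In the restricted case, Lemma 5 supplies a further subgrid with an injective Jacobian at the common point. A continuously differentiable map with an injective derivative at a point is bi-Lipschitz near that point. This gives $\gamma=1$. ∎

We now analyze the estimator, decreasing $\tau_0$ as needed and applying Lemma 6 on the subgrids $G^*_j$. Condition 1 implies that all principal submatrices of $R_k$ have eigenvalues at least $1/M$.

**Feasibility.** At most $(pL)^{q_0}$ nontrivial empirical probabilities are used. By Hoeffding's inequality, with probability at least $1-\alpha$ all are within $\tau$ of their expectations. Work on this event.

Round the true parameters on $S$ to multiples of $1/n$, preserving monotonicity of the margins and the sum of the weights. Copulas are Lipschitz in their marginal arguments, and Plackett's identity bounds their derivatives in $R$. So the distribution function changes by $O(1/n)=O(\tau^2)$, and the eigenvalues remain at least $1/(2M)$. Hence the rounded truth is feasible on every $S$. Every feasible candidate is within $3\tau$ of the truth.

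**Number of subgroups.** Feasibility gives $\widehat K\le K_0$. By Condition 1, some $A^*$ with $2\le|A^*|\le m$ separates all the true networks by $\delta$. A candidate on $A^*$ of smaller order, padded with zero weights, has $\mathrm{err}\ge\delta$. Lemma 6 excludes it, so $\widehat K=K_0$.

**Labels.** By Lemma 6, all feasible candidates on $A^*$ have separation at least $\delta/2$. The same therefore holds on the selected set $A$. Since the rounded truth is feasible there, the true separation on $A$ is at least $\delta/4$.

Lemma 6 thus applies on every $S\supset A$ with $|S|\le q_0$. Once its error bound is below $\delta/16$, Step 2 labels all feasible candidates according to one common labeling of the true subgroups.

**Rate.** For every $B$, the minimum in Step 3 is at most $r_{kij}+1/n$, because the rounded truth is feasible. By Lemma 6 it is at least $r_{kij}-C\tau^\gamma$. The same argument applies to the weights. This proves part 2.

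Under Condition 3, let $B^*$ contain, for every two subgroups, the vertices $i,j$ and the neighbors of $i$ in both graphs. Then $|B^*|\le m$. For $S\supset B^*$,
$$R_{k,S}^{-1}=\Theta_{k,SS}-\Theta_{k,SS^c}\Theta_{k,S^cS^c}^{-1}\Theta_{k,S^cS}.$$
Row $i$ of the last term is zero for both subgroups concerned. So the marginal mixture on $S$ inherits the inequalities of Condition 3. The choice $B=B^*$ then gives the lower bound with $\gamma=1$.

**Sparsistency.** We have $\|\widehat R_k-R_k\|_{\max}\le\lambda/M$. Hence the true column $\Theta_ke_j$ is feasible in Step 4, and the minimizer satisfies $\|\beta\|_1\le M$. It follows that
$$\|\beta-\Theta_ke_j\|_\infty\le M\|R_k\beta-e_j\|_\infty\le2M\lambda .$$
Thresholding removes all false entries and leaves errors of at most $4M\lambda$. Entries with $|\theta_{kij}|>4M\lambda$ survive with the correct sign. Averaging with the transpose preserves these properties. Summing over at most $s+p$ entries gives part 3. ∎

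### F | Proof of Theorem 3

**Part 1.** Fix linearly independent positive probability vectors $a_1,\dots,a_K\in\mathbb R^K$ as the margins of the first variable. Let $w_k$ be $\pi_k$ times the positive margin of the second variable. The probability table is a smooth function of $w$ and of the latent correlations $\rho\in(-1,1)^K$.

At $\rho=0$ the table is $\sum_ka_kw_k^\top$, a linear isomorphism in $w$. By the implicit function theorem, every small $\rho$ has a positive $w(\rho)$ producing the same table. Its weights sum to one because the table does.

**Part 2.** Start from a model on $p_0$ variables satisfying the conditions. Append $p-p_0$ variables, independent of these, with margins common to all subgroups and satisfying Condition 2. Give one of $\lfloor(p-p_0)/2\rfloor$ disjoint new pairs the latent correlation $r=2c\sqrt{\log p/n}\le1/2$ in every subgroup. Leave all other new variables independent. The conditions still hold, since the new precision block has $\ell_1$ norm $1/(1-r)\le2$.

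Any two of these models differ by $r$ in maximum norm. By data processing, the Kullback–Leibler divergence of each sample law from the one with $r=0$ is at most $-\frac n2\log(1-r^2)\le4c^2\log p$. Fano's inequality gives the claim for small $c$.

**Part 3.** Take equal weights and latent vectors $(\xi,\xi+\zeta)$. Here $\zeta\sim N(0,1)$ is independent of $\xi$, and $\xi$ has density $g_k$ in subgroup $k$, with $g_1=N(0,1)$ and $g_2=N(0,4)$. Discretize both subgroups at the same cut points. The latent correlations are $1/\sqrt2$ and $2/\sqrt5$, and subgroup $k$ has distribution function
$$\int_{-\infty}^xg_k(v)\Phi(y-v)\,dv .$$

We compare two perturbations. In the first, add independent $N(0,\epsilon^2)$ noise to the first latent coordinate of subgroup 1. Its correlation changes by order $\epsilon^2$, and $2H(x,y)$ changes by
$$\tfrac12\epsilon^2\{g_1'(x)\Phi(y-x)-g_1(x)\phi(y-x)\}+O(\epsilon^4).$$

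In the second, keep the networks and move each first-coordinate threshold $x$ of subgroup $k$ to $x+\epsilon a_k(x)+\epsilon^2b_k(x)$. Then $2H(x,y)$ changes by
$$\sum_k\big[\{\epsilon a_kg_k+\epsilon^2(b_kg_k+\tfrac12a_k^2g_k')\}\Phi(y-x)-\tfrac12\epsilon^2a_k^2g_k\,\phi(y-x)\big]+O(\epsilon^3).$$
At each cut point choose $a_1,a_2$ with $\sum_ka_kg_k=0$ and $\sum_ka_k^2g_k=g_1$. Then choose $b_1,b_2$ with $\sum_k(b_kg_k+\frac12a_k^2g_k')=\frac12g_1'$. For small $\epsilon$ the thresholds remain ordered.

The two probability tables differ by $O(\epsilon^3)$, and their entries are bounded away from zero. Their $n$-sample Kullback–Leibler divergence is therefore $O(n\epsilon^6)$. Take $\epsilon=cn^{-1/6}$ with $c$ small. Le Cam's two-point inequality gives a network error of order at least $\epsilon^2\asymp n^{-1/3}$, with probability bounded away from zero. ∎
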